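\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Q}{\mathcal Q}
\newcommand{\D}{\mathcal D}
\newcommand{\T}{\mathcal T}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}

\title{Nonrepulsive Sliding Motions and a Converse Pointwise Minimum
Lyapunov Theorem for Locally Polyhedral Switching Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines which sliding motions of a switched system can persist under small zero-mean noise, and which Lyapunov functions certify their stability. The switching law is given and is assumed to be locally polyhedral, a class that includes finite polyhedral partitions and transversal smooth switching surfaces. In any codimension, we restrict Filippov's sliding weights by one linear inequality for each convex homogeneous function of the normal coordinates. The solutions of the resulting inclusion, called nonrepulsive, are exactly the limits of Euler implementations with vanishing martingale noise, whose distribution may depend on the past. The main result is that these solutions are globally asymptotically stable if and only if there is a Lyapunov function which, near each nonzero state, is the minimum of finitely many smooth functions. For switched linear systems under a symmetric, scale-invariant law of this class with linear or quadratic switching functions, finitely many positive definite quadratic forms suffice globally. A three-dimensional example is solved exactly. It separates this notion of stability from both Filippov stability and stability including regular sliding motions.
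\end{abstract}

\section{Introduction}
This paper concerns a switched nonlinear system in closed loop with a given state-feedback switching law. The closed-loop vector field is discontinuous, and its Filippov solutions \cite{F88} may slide along the switching surfaces. Some sliding motions appear when the law is implemented, while others are destroyed by the slightest imperfection. The goal is to identify the ones that can persist, on intersections of any number of surfaces, and to find a Lyapunov condition that is necessary and sufficient for their stability.

Stability under state-dependent switching is usually certified by multiple or piecewise smooth Lyapunov functions \cite{B98,JR98}, together with a condition on the sliding surfaces \cite{DTZ20}. Pointwise minima have a special place among these functions. Hu, Ma and Lin \cite{HML08} found that a minimum of quadratic forms takes care of the sliding motions in their designs. Lu and Zhang \cite{LZ15} argued that sliding on a repelling surface is not seen in practice and should be left out of the stability requirement. They kept only the sliding motions that they call \emph{regular}. They then showed that the law built from a pointwise minimum control-Lyapunov function stabilizes these motions, with no condition on the surfaces.

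Two gaps remain. Firstly, regularity describes attraction to a single surface, and essentially the same distinction is used in optimal control by Barles, Briani and Chasseigne \cite{BBC13}. On an intersection of surfaces, however, it can discard a motion that almost every trajectory performs (Example~\ref{ex:spiral}). There the Filippov sliding velocity is not unique, and smoothing, hysteresis, discretization and noise select different values \cite{AS98,DE15,JKS16}. Zero-noise limits are known to be Filippov solutions \cite{BOQ09} and have been analyzed on one surface \cite{SK12}, but we know of no description of the velocities that noise can select in higher codimension. Secondly, once repelling motions are discarded, the pointwise minimum condition is only known to be sufficient for stability under a given law.

We close both gaps for locally polyhedral laws (Definition~\ref{def:law}). We define a subset $R(x)$ of the Filippov set using only the subsystem velocities and the tangent cones of the partition at $x$. Theorem~\ref{thm:sliding} shows that the solutions of $\dot x\in R(x)$ are exactly the zero-noise limits of the closed loop. Here the noise ranges over all martingale differences of small variance, and need not be Gaussian. These solutions include all regular sliding motions and all limits of hysteresis trajectories. Theorem~\ref{thm:converse} shows that they are globally asymptotically stable if and only if there is a Lyapunov function that is locally, away from the origin, a finite minimum of smooth functions. For switched linear systems with a symmetric, scale-invariant law and linear or quadratic switching functions, Theorem~\ref{thm:sls} gives a minimum of finitely many quadratic forms. It also shows that stability is then equivalent to mean-square exponential stability under all sufficiently weak multiplicative noise.

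These results do not follow from the classical converse theorems. (i) The theorem of Clarke, Ledyaev and Stern \cite{CLS98} produces a smooth Lyapunov function when \emph{all} Filippov solutions are stable. The systems considered here may have divergent Filippov solutions, and $R$ may have empty values. (ii) Converse control-Lyapunov theorems produce semiconcave \cite{R00}, patchy \cite{GPT09} or pointwise minimum quadratic \cite{LZ16} functions, and then design a feedback to fit the function. Here the law is prescribed. (iii) The function must therefore have creases lying exactly on the repelling surfaces that carry unstable motions. A generic approximation by finitely many pieces moves the creases and destroys the decrease condition. Lemma~\ref{lem:pl} overcomes this difficulty.

Several of our tools have a long history. The duality between convex functions and martingales goes back to Strassen \cite{S65} and his predecessors. Separation arguments that give either a Lyapunov-type function or an occupation measure appear in Sullivan \cite{S76} and Vinter \cite{V93}. Finite Markov chains with a prescribed drift are the basis of the method of Kushner and Dupuis \cite{KD01}. The homogenization in Section~\ref{sec:app} is due to Rosier \cite{R92}.

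Section~\ref{sec:form} defines the two classes of solutions and states the problem. Section~\ref{sec:main} proves that they coincide, establishes the converse theorem, and discusses special cases. Section~\ref{sec:app} treats switched linear systems and solves the example.

\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_T$ for the supremum norm on $[0,T]$, and $|m|$ for the sum of the entries of a nonnegative vector $m$. The one-sided directional derivative of $\phi$ at $z$ along $v$ is $D\phi(z;v)$. Smooth means $C^\infty$. Homogeneous means positively homogeneous of degree one, unless a degree is stated.

\section{Problem Formulation}\label{sec:form}
Consider the switched system $\dot x=f_{\sigma(t)}(x)$, with $\sigma(t)\in\Q\triangleq\{1,\dots,M\}$. Each $f_i:\R^n\to\R^n$ is locally Lipschitz and vanishes at the origin. A Borel switching law $\nu:\R^n\to\Q$ is fixed, and the closed-loop system is
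\begin{equation}\label{eq:cl}
\dot x=f(x)\triangleq f_{\nu(x)}(x).
\end{equation}

\begin{defn}[Locally Polyhedral Switching Law]\label{def:law}
The law $\nu$ is \emph{locally polyhedral} if there are smooth \emph{switching functions} $s_1,\dots,s_r:\R^n\to\R$ with the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item The law is constant on each \emph{cell} $\{y:\varsigma_as_a(y)>0,\ a=1,\dots,r\}$, where $\varsigma\in\{\pm1\}^r$. Each $x\ne0$ is in the closure of a cell on which $\nu$ equals $\nu(x)$.
\item Let $x\neq0$ and $I(x)\triangleq\{a:s_a(x)=0\}$. The gradients $\nabla s_a(x)$, $a\in I(x)$, are nonzero. If $\sum_{a\in I(x)}\lambda_a\nabla s_a(x)=0$, then $\sum_{a\in I(x)}\lambda_as_a$ vanishes near $x$.
\end{enumerate}
\end{defn}

Condition (P2) holds for any nonconstant affine functions. It also holds when the surfaces meet transversally. Nothing is required at the origin, so quadratic cones are allowed. We assume throughout that $\nu$ is locally polyhedral, and denote by $\D_i$ the union of the cells on which $\nu=i$.

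Fix $x\ne0$. The hyperplanes $\nabla s_a(x)^\perp$, $a\in I(x)$, intersect in a subspace $\T_x$ and divide $\R^n$ into a finite family $\C_x$ of open cones. If $I(x)=\emptyset$, then $\T_x=\R^n$ and $\C_x=\{\R^n\}$. Choose $I_0\subseteq I(x)$ whose gradients form a basis of $\T_x^\perp$, and define $\chi_x(y)$ by
\[
\chi_x(y)-(y-x)\in\T_x^\perp,\qquad \nabla s_a(x)\cdot\chi_x(y)=s_a(y),\quad a\in I_0 .
\]
Then $\chi_x$ is smooth and $\chi_x(y)=y-x+O(\|y-x\|^2)$. By (P2), the second identity holds near $x$ for all $a\in I(x)$. Hence the cells near $x$ are the sets $\chi_x^{-1}(C)$, $C\in\C_x$. Let $f_C$ be the subsystem used in the cell corresponding to $C$. By (P1),
\begin{equation}\label{eq:local}
\text{for each $y$ near $x$ there is $C\in\C_x$ with }\chi_x(y)\in\bar C\text{ and }f(y)=f_C(y).
\end{equation}

The Filippov set at $x$ is the convex hull of the vectors $f_C(x)$. Its elements in $\T_x$ are the Filippov sliding velocities. In \cite{LZ15}, sliding with velocity $\sum_i\alpha_if_i(x)$ is called regular if $x-\delta f_i(x)$ lies in the region of subsystem $i$ whenever $\alpha_i>0$ and $\delta>0$ is small. The next example shows that this requirement is too strong in codimension two.

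\begin{exmp}[Spiral Sliding Motion]\label{ex:spiral}
Let $p>q>0$, $\lambda_1,\lambda_2\in\R$ and $\mu>\max\{\lambda_1,\lambda_2,0\}$. Put $b_1=-b_3=(-p,q)$, $b_2=-b_4=(-q,-p)$, $\lambda_3=\lambda_1$ and $\lambda_4=\lambda_2$. For $x=(y,z)\in\R^2\times\R$, consider the four linear subsystems
\begin{equation}\label{eq:spiral}
\dot y=zb_i+(\lambda_i-\mu)y,\qquad \dot z=\lambda_iz .
\end{equation}
Subsystem $i$ is used when $zy$ is in the $i$th open quadrant. On the coordinate planes the least adjacent index is used. For $z\neq0$ the variable $w=y/z$ obeys $\dot w=b_i-\mu w$ and crosses the half-axes transversally. With $\|w\|_1=|w_1|+|w_2|$, every Filippov solution satisfies
\begin{equation}\label{eq:w}
\tfrac{d}{dt}\|w\|_1=q-p-\mu\|w\|_1\quad\text{a.e. while }w\ne0 .
\end{equation}
Thus every solution with $z\ne0$ reaches the $z$-axis in finite time and then slides along it. This motion is never regular, because $-b_i$ is not in the closure of the $i$th quadrant. The only solutions retained in \cite{LZ15} lie in the plane $z=0$, where they decay. The system is therefore stable including regular sliding motions even if $\lambda_1=\lambda_2>0$, in which case $z$ diverges under every switching signal.
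\end{exmp}

Our replacement for regularity rests on the following idea. Zero-mean noise cannot lower the expected value of a convex function. If the state is to stay near a surface, the drift must therefore not increase, on average, any convex function of the normal coordinates.

\begin{defn}[Nonrepulsive Solution]\label{def:R}
For $x\ne0$, let $\Psi_x$ be the set of convex homogeneous functions $\psi:\R^n\to\R$ that are invariant under translations by $\T_x$. Put $\kappa_C(\psi)\triangleq\inf_{w\in C}D\psi(w;f_C(x))$ and
\[
R(x)\triangleq\Big\{\sum_{C\in\C_x}\alpha_Cf_C(x):\ \alpha\ge0,\ |\alpha|=1,\ \sum_{C\in\C_x}\alpha_C\kappa_C(\psi)\le0\ \ \forall\psi\in\Psi_x\Big\}.
\]
Set $R(0)\triangleq\{0\}$. A \emph{nonrepulsive solution} of \eqref{eq:cl} is a locally absolutely continuous path with $\dot x(t)\in R(x(t))$ for almost all $t$.
\end{defn}

Inside a cell, $R(x)=\{f(x)\}$. The linear functions in $\Psi_x$ give Filippov's tangency condition, so $R(x)\subseteq\T_x$. Next we model a sampled and noisy implementation of the law.

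\begin{defn}[Zero-Noise Limit]\label{def:noise}
An \emph{$\epsilon$-implementation} of a Borel vector field $g$ is a random sequence $(X_k)$, adapted to a filtration $(\F_k)$, such that for some step $h\in(0,\epsilon]$
\begin{equation}\label{eq:impl}
X_{k+1}=X_k+hg(X_k)+\xi_k,\qquad \E[\xi_k|\F_k]=0,\qquad \E[\|\xi_k\|^2|\F_k]\le\epsilon h .
\end{equation}
We write $X(t)\triangleq X_{\lfloor t/h\rfloor}$. A continuous path $x$ on $[0,T]$ is a \emph{zero-noise limit} of $g$ if, for every $\epsilon>0$, some $\epsilon$-implementation satisfies $\Pb(\|X-x\|_T\le\epsilon)\ge1-\epsilon$.
\end{defn}

\begin{defn}[Stability]\label{def:gas}
System \eqref{eq:cl} is \emph{globally asymptotically stable (GAS) including nonrepulsive sliding motions} if
(i) for each $\epsilon>0$ there is $\delta>0$ such that every nonrepulsive solution with $\|x(0)\|\le\delta$ satisfies $\|x(t)\|<\epsilon$ for all $t\geq0$ in its domain, and
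(ii) every nonrepulsive solution on an interval $[0,t^*)$ is bounded, and tends to $0$ if $t^*=\infty$.
\end{defn}

\begin{prob}
Determine the zero-noise limits of \eqref{eq:cl}, and find a class of piecewise smooth Lyapunov functions whose existence is equivalent to their stability.
\end{prob}

\section{A Pointwise Minimum Lyapunov Function Framework}\label{sec:main}
We first introduce the Lyapunov functions and the larger class of semiconcave functions. We then show that a suitable noise can be constructed whenever no semiconcave function rules it out. This yields the description of the sliding motions. Combined with a polyhedral approximation, it also yields the converse theorem.

\subsection{Pointwise Minimum Lyapunov Functions}
\begin{defn}[PMLF]\label{def:pmlf}
A \emph{pointwise minimum Lyapunov function} (PMLF) for \eqref{eq:cl} is a continuous, positive definite, radially unbounded function $V$ with two properties. Near each $x\ne0$, it is the minimum of finitely many smooth functions. For some continuous $W:\R^n\setminus\{0\}\to(0,\infty)$, it satisfies
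\begin{equation}\label{eq:dec}
DV(x;f(x))\le-W(x),\qquad\forall x\ne0 .
\end{equation}
\end{defn}

A function $\phi$ on an open set is \emph{semiconcave} if, locally, $\phi(z)-c\|z\|^2$ is concave for some $c$. We use the following standard facts \cite[Chapters 2 and 3]{CS04}.
\begin{enumerate}[label=(S\arabic*)]
\item The function $\phi$ is locally Lipschitz. Its superdifferential $\partial\phi$ is nonempty, locally bounded and has closed graph, and $D\phi(z;v)=\min_{p\in\partial\phi(z)}p\cdot v$. In particular, $D\phi$ is lower semicontinuous in $(z,v)$ and concave in $v$. Moreover, $\phi(z+v)=\phi(z)+D\phi(z;v)+o(\|v\|)$.
\item On each compact subset of the domain there is $c$ such that $\phi(z')\le\phi(z)+p\cdot(z'-z)+c\|z'-z\|^2$ for all $p\in\partial\phi(z)$.
\item Semiconcavity is preserved by finite sums and minima, by composition with smooth maps on the right, and by composition with smooth nondecreasing functions on the left.
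\end{enumerate}
A concave homogeneous function $\Phi$ is superadditive. Consequently, if it is linear on a subspace $\T$, then $\Phi(w+t)=\Phi(w)+\Phi(t)$ for all $w$ and all $t\in\T$.

\begin{rem}\label{rem:dense}
By (P1) and lower semicontinuity, it is enough to check \eqref{eq:dec} at those points inside the cells where $V$ is differentiable. No sliding velocity has to be computed.
\end{rem}

The first lemma passes decrease conditions from a function to its tangent function.

\begin{lem}\label{lem:blow}
Let $\phi$ be semiconcave near $z$, and let $\Phi=D\phi(z;\cdot)$. If $\lambda_k\downarrow0$ and $v_k\to v$, then $D\Phi(w;v)\le\liminf_kD\phi(z+\lambda_kw;v_k)$ for every $w$.
\end{lem}
\begin{proof}
Choose $p_k\in\partial\phi(z+\lambda_kw)$ with $p_k\cdot v_k=D\phi(z+\lambda_kw;v_k)$. Pass to a subsequence that realizes the lower limit and along which $p_k\to p\in\partial\phi(z)$. By (S2), $\phi(z)\le\phi(z+\lambda_kw)-\lambda_kp_k\cdot w+O(\lambda_k^2)$, so $p\cdot w\le\Phi(w)$. Since $\Phi(u)\le p\cdot u$ for all $u$, we get $\Phi(w+\lambda v)-\Phi(w)\le\lambda\,p\cdot v$ for $\lambda>0$.
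\end{proof}

\subsection{Noise Construction}
In this subsection $g$ is any Borel vector field on $\R^d$ with $\|g\|\le\Gamma$. Boundedness is harmless. Whether a path is a zero-noise limit depends only on the field near that path, since the same noise can be fed into the recursion for a modified field. By Doob's inequality, every $\epsilon$-implementation satisfies
\begin{equation}\label{eq:doob}
\Pb\Big(\max_{kh\le T}\|\xi_0+\dots+\xi_{k-1}\|>\delta\Big)\le\epsilon T/\delta^2 .
\end{equation}
Hence zero-noise limits are $\Gamma$-Lipschitz. It is immediate from Definition~\ref{def:noise} that they are preserved by uniform limits and by restriction to subintervals.

We say that $\phi$ \emph{excludes} a continuous path $x:[0,T]\to\R^d$ if $\phi$ is semiconcave on a neighborhood of the graph of $x$ and
\[
D\phi\big((t,y);(1,g(y))\big)\le0\ \text{ on that neighborhood},\qquad \phi(T,x(T))>\phi(0,x(0)).
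\]

\begin{lem}\label{lem:excl}
If $x$ is excluded, there is $\delta>0$ such that $\Pb(\|X-x\|_T\le\delta)\to0$ as $\epsilon\to0$, uniformly over $\epsilon$-implementations.
\end{lem}
\begin{proof}
Let $3\gamma=\phi(T,x(T))-\phi(0,x(0))$. Choose $\delta$ so that the tube $\{(t,y):0\le t\le T,\ \|y-x(t)\|\le\delta\}$ lies in the neighborhood, and $|\phi(t,y)-\phi(t,x(t))|\le\gamma/2$ on the tube. Put $N=\lfloor T/h\rfloor$, $Z_k=(kh,X_k)$ and $\Delta_k=Z_{k+1}-Z_k$. Let $\zeta_k=D\phi(Z_k;\Delta_k)$ if $Z_k$ is in the tube, and $\zeta_k=0$ otherwise. If $\|X-x\|_T\le\delta$ and $h$ is small, then (S2) gives
\begin{equation}\label{eq:path}
\gamma\le\phi(Z_N)-\phi(Z_0)\le\sum_{k<N}\zeta_k+c\sum_{k<N}\|\Delta_k\|^2 .
\end{equation}
The last sum has expectation $O(\epsilon)$. By Jensen's inequality, $\E[\zeta_k|\F_k]\le0$. Since $\zeta_k$ is a uniformly Lipschitz function of $\xi_k$, its conditional variance is $O(\epsilon h)$. Thus $\sum\zeta_k$ is bounded above by the martingale $\sum(\zeta_k-\E[\zeta_k|\F_k])$, which has variance $O(\epsilon)$. The probability of \eqref{eq:path} is therefore $O(\epsilon)$.
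\end{proof}

In the other direction, the noise is read off from the multipliers of an infeasible linear program.

\begin{lem}\label{lem:alt}
Let $K\subset\R^d$ be compact, and let $A,B\subseteq K$ be nonempty and compact. Suppose that no semiconcave function $U:\R^d\to\R$ satisfies
\begin{equation}\label{eq:U}
DU(y;g(y))\le-1\quad\forall y\in K,\qquad \max_AU<\min_BU .
\end{equation}
Then for all $T,\epsilon>0$ there is an $\epsilon$-implementation with $X_0\in K$ for which, with probability at least $1-\epsilon$, one of the following holds:
\begin{enumerate}[label=(E\arabic*)]
\item $X(t)\in K$ for all $t\le T$;
\item $X(0)\in A$, and for some $t^*\le T$ we have $X(t^*)\in B$ and $X(t)\in K$ for all $t\le t^*$.
\end{enumerate}
\end{lem}
\begin{proof}
\emph{Step 1: a linear program.} Given $L\ge1$ and distinct points $y_1,\dots,y_N\in K$, consider the following inequalities in $u_k\in\R$ and $p_k\in\R^d$:
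\begin{gather*}
u_l-u_k-p_k\cdot(y_l-y_k)\le L\|y_l-y_k\|^2,\qquad p_k\cdot g(y_k)\le-1,\qquad p_k\in[-L,L]^d,\\
u_l-u_k\le-1\quad\text{whenever }y_l\in A,\ y_k\in B .
\end{gather*}
Suppose that for some $L$ they are feasible for every finite set of points. If $u$ is normalized to vanish at a fixed point of $K$, all the unknowns are uniformly bounded. Tychonoff's theorem then gives a solution $(u(y),p(y))_{y\in K}$ of all the inequalities at once. Let
\[
U(z)=\inf_{y\in K}\big\{u(y)+p(y)\cdot(z-y)+L\|z-y\|^2\big\}.
\]
Then $U(z)-L\|z\|^2$ is finite and concave, $U=u$ on $K$, and $DU(y;g(y))\le p(y)\cdot g(y)$ on $K$. So $U$ satisfies \eqref{eq:U}, contrary to the hypothesis.

Hence for each $L$ some finite system is infeasible. Farkas' lemma gives multipliers $q_{kl}\ge0$, $m_k\ge0$ and $d_k\in\R^d$ for the first three groups of constraints. Summing the multipliers of the last group over each index in turn gives nonnegative vectors $r^A$ and $r^B$, supported on the points in $A$ and in $B$, with $|r^A|=|r^B|$. Put $\sigma_k=\sum_lq_{kl}\|y_l-y_k\|^2$. After scaling, the multipliers satisfy
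\begin{gather}
\sum_lq_{lk}+r^A_k=\sum_lq_{kl}+r^B_k,\qquad \sum_lq_{kl}(y_l-y_k)=m_kg(y_k)+d_k,\label{eq:farkas}\\
|m|+|r^A|=1,\qquad \sum_k(\sigma_k+\|d_k\|)<1/L.\notag
\end{gather}

\emph{Step 2: a Markov chain.} Define
\[
\tilde m_k=m_k+\frac{2\sigma_k}{\epsilon}+\|d_k\|+\frac1{LN},\qquad \tilde d_k=d_k-(\tilde m_k-m_k)g(y_k).
\]
The second identity in \eqref{eq:farkas} also holds for $\tilde m_k,\tilde d_k$. We have $\sigma_k\le\epsilon\tilde m_k/2$ and $\|\tilde d_k\|\le(1+\Gamma)\tilde m_k$. Let $J=\epsilon/(2+2\Gamma)$ and $\beta_k=\|\tilde d_k\|/J$. For fixed $\epsilon$, we have $|\beta|=O(1/L)$.

Choose $h\le\epsilon$ so small that the probabilities below add up to at most one. From the state $y_k$, the process
\begin{itemize}
\item moves to $y_l$ with probability $hq_{kl}/\tilde m_k$;
\item \emph{fails}, moving by $-J\tilde d_k/\|\tilde d_k\|$, with probability $h\beta_k/\tilde m_k$;
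\item \emph{stops}, remaining at $y_k$ for this step, with probability $hr^B_k/\tilde m_k$;
\item remains at $y_k$ otherwise.
\end{itemize}
After a failure or a stop, it follows \eqref{eq:impl} with zero noise. The increment from $y_k$ has mean $hg(y_k)$ and second moment $h(\sigma_k+J\|\tilde d_k\|)/\tilde m_k\le\epsilon h$. So the process is an $\epsilon$-implementation.

\emph{Step 3: the initial distribution.} Let $\Pi$ be the substochastic matrix of the transitions that are neither failures nor stops. The first identity in \eqref{eq:farkas} gives
\[
\tilde m\Pi=\tilde m-hr^A-h\beta\le\tilde m-hr^A .
\]
Let $\theta=\min\{1/2,\epsilon/(4T)\}$. If $|r^A|\ge\theta$, start from the distribution $r^A/|r^A|$. Telescoping gives $\sum_{j\ge0}hr^A\Pi^j\le\tilde m$, so the probability of ever failing is at most $|\beta|/\theta$. Without a failure, the process stays in $K$ until it stops, and it can stop only in $B$. Thus (E1) or (E2) holds.

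If $|r^A|<\theta$, then $|\tilde m|\ge1/2$, and we start from $\tilde m/|\tilde m|$. Since $\tilde m\Pi^j\le\tilde m$, the probability of a stop or a failure in the first $\lfloor T/h\rfloor$ steps is at most $2T(|r^B|+|\beta|)\le\epsilon/2+2T|\beta|$. If neither occurs, (E1) holds. In both cases a large $L$ completes the proof.
\end{proof}

\begin{lem}\label{lem:test}
i) A continuous path is a zero-noise limit of $g$ if and only if it is not excluded.

ii) Let $K$ be compact and $T,\delta>0$. For all small $\epsilon$, every $\epsilon$-implementation with $X_0\in K$ is, with probability at least $1-\delta$, within $\delta$ of some zero-noise limit on $[0,T]$.
\end{lem}
\begin{proof}
For part i), necessity is Lemma~\ref{lem:excl}. Suppose that $x$ is not excluded, let $\omega$ be its modulus of continuity, and fix $\delta\in(0,1/4)$. Consider the field $(1,g)$ on $\R^{1+d}$. Let $K$ be the closed $\delta$-neighborhood of the graph of $x$, and let $A=\{(0,x(0))\}$ and $B=\{(T,x(T))\}$. A function satisfying \eqref{eq:U} would exclude $x$. So Lemma~\ref{lem:alt}, with horizon $T+1$, gives an $\epsilon$-implementation $(\tau_k,X_k)$ of $(1,g)$. Its component $(X_k)$ is an $\epsilon$-implementation of $g$.

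Take $\epsilon\le\delta$ small. By \eqref{eq:doob}, with probability at least $1-2\delta$ the partial sums of the noise are at most $\delta$ and (E1) or (E2) holds. On this event $|\tau(t)-\tau(0)-t|\le2\delta$ for $t\le T+1$. This rules out (E1), since $\tau\in[-\delta,T+\delta]$ on $K$. So (E2) holds, with $|t^*-T|\le2\delta$. For $t\le\min\{t^*,T\}$ we get $\|X(t)-x(t)\|\le\delta+\omega(3\delta)$. For $t^*\le t\le T$ we get $\|X(t)-x(T)\|\le(3\Gamma+2)\delta$. Hence $\|X-x\|_T\le(3\Gamma+2)\delta+\omega(3\delta)$, and $\delta$ is arbitrary.

For part ii), the path $\bar X(t)=X_0+\int_0^tg(X(s))ds$ belongs to the compact set $\mathcal L$ of $\Gamma$-Lipschitz paths starting in $K$. By \eqref{eq:doob}, $\|X-\bar X\|_T\to0$ in probability, uniformly over implementations. Let $\mathcal L'\subseteq\mathcal L$ be the compact set of paths at distance at least $\delta/2$ from every zero-noise limit. Each $x\in\mathcal L'$ is excluded by part i), so Lemma~\ref{lem:excl} assigns it a radius $\delta_x$. Finitely many of the balls of radius $\delta_x/2$ cover $\mathcal L'$. Hence $\Pb(\bar X\in\mathcal L')\to0$ uniformly.
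\end{proof}

\begin{rem}
Lemma~\ref{lem:excl} and Lemma~\ref{lem:test} ii) also hold for solutions of $dX=g(X)dt+\Sigma_tdB_t$, where $B$ is a Brownian motion and $\operatorname{tr}\Sigma_t\Sigma_t^T\le\epsilon$. Sampling at the times $t_0+kh$ gives \eqref{eq:impl} with the additional errors $\eta_k=\int_{t_0+kh}^{t_0+(k+1)h}(g(X(s))-g(X_k))ds$. By continuity of translation in $L^1$, the average of $\E\sum_k\|\eta_k\|$ over $t_0\in[0,h]$ tends to zero with $h$. For suitable $h$ and $t_0$ these errors are therefore negligible in \eqref{eq:path}.
\end{rem}

\subsection{Sliding Motion Theorem}
We return to system \eqref{eq:cl}. The lemmas above are applied to a field $g$ that equals $f$ on a sufficiently large ball and vanishes outside it.

\begin{thm}[Sliding Motion Theorem]\label{thm:sliding}
Let $\nu$ be locally polyhedral. A continuous path $x:[0,T]\to\R^n$ is a zero-noise limit of $f$ if and only if it is a nonrepulsive solution of \eqref{eq:cl}.
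\end{thm}
\begin{proof}
Paths of either kind are Lipschitz and satisfy $\|\dot x\|\le\max_i\|f_i(x)\|\le c\|x\|$ almost everywhere. For zero-noise limits this follows from \eqref{eq:doob}. Such a path is either identically zero or never zero. The zero path belongs to both classes, so we assume that $x$ never vanishes.

\emph{Necessity.} Let $x$ be a zero-noise limit. The derivative of $s_a(x(t))$ vanishes almost everywhere on its zero set, so $\dot x(t)\in\T_{x(t)}$ for almost all $t$. Fix such a time $t_0\in(0,T)$, and write $x_0=x(t_0)$ and $v=\dot x(t_0)$. Suppose that $v\notin R(x_0)$. Let $\mathcal Y$ be the set of vectors $(y_C)_{C\in\C_{x_0}}$ for which there are $\psi\in\Psi_{x_0}$ and $\pi\in\R^n$ with
\[
y_C\le\kappa_C(\psi)+\pi\cdot(f_C(x_0)-v),\qquad\forall C .
\]
Each $\kappa_C$ is homogeneous and superadditive, so $\mathcal Y$ is a convex cone. If it missed the open positive orthant, there would be $\alpha\ge0$ with $|\alpha|=1$ and $\alpha\cdot y\le0$ on $\mathcal Y$. Taking $\psi=0$ would give $v=\sum\alpha_Cf_C(x_0)$, and taking $\pi=0$ would then give $v\in R(x_0)$. Hence there are $\psi$ and $\pi$ with $\kappa_C(\psi)+\pi\cdot(f_C(x_0)-v)\ge1$ for all $C$. Define
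\[
\phi(t,y)=\tfrac12(t-t_0)-\psi(\chi_{x_0}(y))-\pi\cdot\big(y-x_0-(t-t_0)v\big).
\]
This function is semiconcave. Since $D\psi$ is upper semicontinuous, $D\psi(w;f_C(x_0))\ge\kappa_C(\psi)$ for all $w\in\bar C$. By \eqref{eq:local}, it follows that $D\phi((t,y);(1,f(y)))\le-\frac12+o(1)$ as $y\to x_0$. On the other hand, $\psi(v)=0$, so $\phi(t,x(t))=\frac12(t-t_0)+o(t-t_0)$. Thus $\phi$ excludes a short piece of $x$ starting at $t_0$, which contradicts Lemma~\ref{lem:test}.

\emph{Sufficiency.} Let $x$ be a nonrepulsive solution. By Lemma~\ref{lem:test}, it suffices to show that no $\phi$ excludes it. If one did, the Lipschitz function $\phi(t,x(t))$ would have a derivative $\gamma>0$ at some $t_0\in(0,T)$ where $v=\dot x(t_0)$ exists and belongs to $R(x_0)$, with $x_0=x(t_0)$. Let $\hat\Phi=D\phi((t_0,x_0);\cdot)$. Then $\hat\Phi(\pm(1,v))=\pm\gamma$, so $\hat\Phi$ is linear on the line spanned by $(1,v)$.

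For $w\in C\in\C_{x_0}$ and small $\lambda>0$, the point $x_0+\lambda w$ lies in the cell corresponding to $C$. Lemma~\ref{lem:blow} gives $D\hat\Phi((0,w);(1,f_C(x_0)))\le0$. Splitting off the direction $(1,v)$, we find that $\Phi=\hat\Phi(0,\cdot)$ satisfies
\begin{equation}\label{eq:rel}
D\Phi(w;f_C(x_0)-v)\le-\gamma,\qquad\forall w\in C,\ \forall C\in\C_{x_0}.
\end{equation}
Choose $e\in\T_{x_0}$ at which the restriction of $\Phi$ to $\T_{x_0}$ is differentiable. Then $\Phi'=D\Phi(e;\cdot)$ is linear on $\T_{x_0}$. Since $e+\lambda w\in C$ for $w\in C$ and $\lambda>0$, Lemma~\ref{lem:blow} shows that $\Phi'$ also satisfies \eqref{eq:rel}. We can write $\Phi'(w)=-\psi(w)-\pi\cdot w$ with $\psi\in\Psi_{x_0}$ and $\pi\in\T_{x_0}$. As $v\in\T_{x_0}$, inequality \eqref{eq:rel} becomes
\[
\kappa_C(\psi)+\pi\cdot(f_C(x_0)-v)\ge\gamma,\qquad\forall C .
\]
Averaging with the weights that represent $v\in R(x_0)$ gives $0\ge\gamma$, a contradiction.
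\end{proof}

In particular, uniform limits of nonrepulsive solutions are nonrepulsive. A nonrepulsive solution also exists locally from every initial state, since noiseless Euler polygons have a convergent subsequence. Definition~\ref{def:gas} is therefore never vacuous.

\subsection{Converse Lyapunov Theorem}
The construction has two stages. We first build a semiconcave Lyapunov function, and then reduce it to locally finitely many smooth pieces.

\begin{lem}\label{lem:sep}
Let $K\subset\R^n$ be compact, and let $A,B\subseteq K$ be disjoint, nonempty and compact. Suppose that no nonrepulsive solution stays in $K$ for all $t\ge0$, and that none travels from $A$ to $B$ within $K$. Then some semiconcave $U$ satisfies \eqref{eq:U} with $g=f$.
\end{lem}
\begin{proof}
Suppose not, and truncate $f$ outside a neighborhood of $K$. For each integer $j\ge3$, apply Lemma~\ref{lem:alt} and Lemma~\ref{lem:test} ii) with $T=j$, $\delta=1/j$ and a small $\epsilon\le1/3$. The two events intersect. We obtain a zero-noise limit $x_j$ on $[0,j]$ and a time $t_j\le j$ such that $x_j$ stays within $1/j$ of $K$ on $[0,t_j]$. Moreover, either $t_j=j$, or $x_j(0)$ and $x_j(t_j)$ are within $1/j$ of $A$ and $B$, respectively.

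Along a subsequence, $x_j\to x$ locally uniformly and $t_j\to t^*\in[0,\infty]$. Up to time $t^*$, the path $x$ lies in $K$ and is nonrepulsive by Theorem~\ref{thm:sliding}. If $t^*=\infty$, it stays in $K$ forever. Otherwise it joins $A$ to $B$. Both are contradictions.
\end{proof}

\begin{lem}\label{lem:sc}
If \eqref{eq:cl} is GAS including nonrepulsive sliding motions, there is a continuous, positive definite, radially unbounded function $V_0$ that is semiconcave on $\R^n\setminus\{0\}$ and satisfies \eqref{eq:dec} for some continuous $W_0>0$.
\end{lem}
\begin{proof}
We first show that the nonrepulsive solutions starting in a ball $\|x\|\le\rho$ are uniformly bounded. Otherwise there are such solutions $x_j$ that reach norm $j$. By stability, there is $\delta>0$ with $\|x_j\|\ge\delta$ until they do so. For integers $\rho<i\le j$, let $t_j^i$ be the first time at which $\|x_j\|=i$. Along a diagonal subsequence, for every $i$ we have $t^i_j\to t^i\in(0,\infty]$, and the paths stopped at $t_j^i$ converge locally uniformly. The limits form a nonrepulsive solution on $[0,\sup_it^i)$ with norm at least $\delta$. It is unbounded if all $t^i$ are finite, and is defined on $[0,\infty)$ otherwise. Both cases contradict Definition~\ref{def:gas}.

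We can therefore choose radii $\rho_j>0$, $j\in\mathbb Z$, with $\rho_{j+1}\ge2\rho_j$, such that solutions starting in $\|x\|\le\rho_j$ remain in $\|x\|<\rho_{j+1}$. Fix $j$ and let $K=\{\rho_{j-1}/2\le\|x\|\le2\rho_{j+2}\}$. Lemma~\ref{lem:sep} gives functions $U_1$ and $U_2$ for the pairs
\begin{align*}
A_1&=K\cap\{\|x\|\le\rho_{j-1}\},&B_1&=K\cap\{\|x\|\ge\rho_j\},\\
A_2&=K\cap\{\|x\|\le\rho_{j+1}\},&B_2&=K\cap\{\|x\|\ge\rho_{j+2}\}.
\end{align*}
Choose smooth nondecreasing functions $\theta_l$ with $\theta_l(U_l)=0$ on $A_l$ and $\theta_l(U_l)=1$ on $B_l$. Choose $\lambda>0$ with $\lambda|U_1|<1/4$ on $K$, and let
\[
U=\theta_1(U_1)+\theta_2(U_2)+\lambda U_1 .
\]
Then $DU(x;f(x))\le-\lambda$ on $K$. Moreover, $U<1/4$ on $A_1$, $U>7/4$ on $B_2$, and $3/4<U<5/4$ on the annulus $\rho_j\le\|x\|\le\rho_{j+1}$.

Fix a smooth function $\theta$ that equals $0$ on $(-\infty,1/4]$, equals $1$ on $[7/4,\infty)$, and has positive derivative in between. Let $H_j=\theta(U)$ on $K$, extended by $0$ inside and by $1$ outside. This function is semiconcave, and $DH_j(x;f(x))\le0$ everywhere. On the annulus above, $H_j$ is positive and $DH_j(x;f(x))$ is bounded by a negative constant. Let $V_0=\sum_{j\in\mathbb Z}2^jH_j$. Near each $x\neq0$ the series converges and only finitely many terms are nonconstant. Since $H_j=0$ for $\|x\|\le\rho_{j-1}$ and $H_j=1$ for $\|x\|\ge\rho_{j+2}$, the sum tends to $0$ at the origin and to infinity at infinity. The remaining claims follow annulus by annulus.
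\end{proof}

The next lemma is the key to finiteness. It approximates a concave function by a polyhedral one while keeping a different derivative inequality on each cone, right up to the walls.

Let finitely many linear hyperplanes, all containing a subspace $\T$, divide $\R^n$ into open cones $C$. Attach data $b_C\in\R^n$ and $c_C\in\R$ to each cone. Call a concave homogeneous function $\Phi$ \emph{strict} if
\[
\sup_{w\in C}D\Phi(w;b_C)<c_C\qquad\text{for every }C .
\]
By (S1), the supremum does not change if $C$ is replaced by $\bar C$. Adding a concave homogeneous function with a sufficiently small Lipschitz constant preserves strictness.

\begin{lem}[Polyhedral Approximation]\label{lem:pl}
Let $\Phi$ be strict and linear on $\T$, and let $\eta>0$. There are finitely many linear functions, each equal to $\Phi$ on $\T$, whose minimum $\Lambda$ is strict and satisfies $|\Lambda(w)-\Phi(w)|\le\eta\|w\|$ for all $w$.
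\end{lem}
\begin{proof}
We use induction on the codimension of $\T$. If it is zero, take $\Lambda=\Phi$. Otherwise let $w^\perp$ be the projection of $w$ on $\T^\perp$, and let $S$ be the unit sphere of $\T^\perp$. Choose $\eta_1\in(0,\eta/2)$ so that $\Phi_1(w)=\Phi(w)-\eta_1\|w^\perp\|$ is still strict.

Fix $e\in S$ and let $\Phi_e=D\Phi_1(e;\cdot)$. This function is linear on $\T+\R e$, and it agrees with $\Phi_1$ on $\T$ and at $e$. Superadditivity gives $D\Phi(e;w)\ge\Phi(w)$, and hence
\begin{equation}\label{eq:gap}
\Phi_e(w)\ge\Phi_1(w)+\eta_1(1-e\cdot w),\qquad\forall w\in S .
\end{equation}
Discard the hyperplanes that do not contain $e$. Each cone of the smaller arrangement coincides near $e$ with exactly one original cone, and we give it the data of that cone. By Lemma~\ref{lem:blow}, $\Phi_e$ is strict for the smaller arrangement.

Let $N_e$ be the set of points of $S$ lying strictly on the same side as $e$ of every discarded hyperplane. It is a neighborhood of $e$ in $S$. By \eqref{eq:gap}, there is $\delta\in(0,\eta/4)$ with $\Phi_e\ge\Phi_1+3\delta$ on $S\setminus N_e$. Apply the induction hypothesis to $\Phi_e$ and $\T+\R e$ with accuracy $\delta$. From the resulting function subtract $\delta'\,e\cdot w$, where $\delta'\in(0,\delta)$ is small enough to preserve strictness. Call the result $\Lambda_e$. Its linear pieces equal $\Phi$ on $\T$, and
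\[
\Lambda_e(e)<\Phi_1(e),\qquad \Lambda_e>\Phi_1\ \text{ on }S\setminus N_e,\qquad \Lambda_e\ge\Phi_1-\eta/2\ \text{ on }S .
\]

Finitely many of the open sets $\{\Lambda_e<\Phi_1\}$ cover $S$. Let $\Lambda$ be the minimum of the corresponding functions $\Lambda_e$. Then $\Phi_1-\eta/2\le\Lambda<\Phi_1$ on $S$. The error bound follows by homogeneity and linearity on $\T$.

It remains to check strictness. Let $w\in S\cap C$, and choose $e$ with $\Lambda(w)=\Lambda_e(w)$. Then $\Lambda_e(w)<\Phi_1(w)$, so $w\in N_e$. The cone of the smaller arrangement that contains $w$ therefore carries the data of $C$. Hence $D\Lambda(w;b_C)\le D\Lambda_e(w;b_C)<c_C$. The margin is uniform, because only finitely many $e$ occur. The inequality extends to $C\setminus\T$ by scaling and by translation along $\T$, and then to all of $C$ by lower semicontinuity.
\end{proof}

\begin{rem}
Applying Lemma~\ref{lem:pl} to $-\psi$ shows that it is enough to use maxima of finitely many linear functions in Definition~\ref{def:R}.
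\end{rem}

\begin{thm}[Converse PMLF Theorem]\label{thm:converse}
Let $\nu$ be locally polyhedral. System \eqref{eq:cl} is GAS including nonrepulsive sliding motions if and only if it admits a PMLF.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Let $V$ be a PMLF, and let $x$ be a nonzero nonrepulsive solution on $[t_1,t_2]$. If $\gamma<\min_tW(x(t))$, then $\phi(t,y)=V(y)+\gamma t$ is semiconcave and satisfies $D\phi((t,y);(1,f(y)))\le0$ near the graph of $x$. By Theorem~\ref{thm:sliding} and Lemma~\ref{lem:test}, it does not exclude $x$. Hence
\[
V(x(t_2))\le V(x(t_1))-(t_2-t_1)\min_{t\in[t_1,t_2]}W(x(t)).
\]
So $V$ is nonincreasing along solutions, which gives stability and boundedness. On $[0,\infty)$ it cannot have a positive limit, since $W$ is bounded below on compact subsets of $\R^n\setminus\{0\}$.

\emph{Necessity.} Take $V_0$ and $W_0$ from Lemma~\ref{lem:sc}. Fix $x\ne0$ and let $\Phi=DV_0(x;\cdot)$. By Lemma~\ref{lem:blow}, $D\Phi(w;f_C(x))\le-W_0(x)$ for $w\in C\in\C_x$. Choose $\eta>0$ with $6\eta\max_i\|f_i(x)\|\le W_0(x)/8$. Apply Lemma~\ref{lem:pl} with $\T=\{0\}$, $b_C=f_C(x)$ and $c_C=-\frac34W_0(x)$ to obtain $\Lambda$. On the ball $B_x=\{y:\|y-x\|\le\rho\}$ define
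\begin{equation}\label{eq:piece}
\phi_x(y)=V_0(x)-\eta\rho+\Lambda(\chi_x(y))+\frac{3\eta}{\rho}\|y-x\|^2 .
\end{equation}
This is a minimum of finitely many smooth functions. For small $\rho\le\|x\|/2$, fact (S1) gives $|V_0(y)-V_0(x)-\Lambda(\chi_x(y))|\le\frac32\eta\rho$ on $B_x$. Hence, for small $\rho$,
\[
\phi_x(x)<V_0(x),\qquad \phi_x>V_0\ \text{ on }\partial B_x,\qquad \phi_x\ge V_0/2\ \text{ on }B_x .
\]
The last term of \eqref{eq:piece} has gradient of norm at most $6\eta$ on $B_x$. By \eqref{eq:local} and the strictness of $\Lambda$, we get $D\phi_x(y;f(y))\le-\frac58W_0(x)+o(1)$ uniformly on $B_x$ as $\rho\to0$. Fix $\rho$ so small that also $D\phi_x(y;f(y))\le-W_0(y)/2$ on $B_x$.

Cover each annulus $2^k\le\|y\|\le2^{k+1}$, $k\in\mathbb Z$, by finitely many of the open sets $\{y\in B_x:\phi_x(y)<V_0(y)\}$, with centers $x$ in that annulus. The selected balls form a locally finite family in $\R^n\setminus\{0\}$. Let $V(y)$ be the minimum of $\phi_x(y)$ over the selected balls containing $y$, and let $V(0)=0$. Then $V_0/2\le V<V_0$ away from the origin.

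Near the boundary of $B_x$ we have $\phi_x>V_0>V$, so $\phi_x$ is inactive there. Thus, near each $y\neq0$, the function $V$ is the minimum of the finitely many $\phi_x$ whose balls contain $y$ in their interior. If $\phi_x(y)=V(y)$, then $DV(y;f(y))\le D\phi_x(y;f(y))\le-W_0(y)/2$. So $V$ is a PMLF.
\end{proof}

By \eqref{eq:piece}, every piece of $V$ is a linear combination of $1$, the coordinates, $\|y\|^2$ and the switching functions. The number of pieces is finite on each compact subset of $\R^n\setminus\{0\}$. For nonlinear systems we do not claim that it is finite globally.

\subsection{Important Special Cases}
We now compare nonrepulsive motions with three familiar notions. On a single surface, exactly the strictly repelling motions are removed.

\begin{cor}[One Switching Surface]
Let $x\ne0$ and $I(x)=\{a\}$. Let $f_\pm$ be the subsystems used near $x$ where $\pm s_a>0$, and put $b_\pm=\nabla s_a(x)\cdot f_\pm(x)$. If $b_+>0>b_-$, then $R(x)=\emptyset$. Otherwise $R(x)$ is the set of all Filippov sliding velocities.
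\end{cor}
\begin{proof}
With $\ell(w)=\nabla s_a(x)\cdot w$, the elements of $\Psi_x$ are $\lambda\ell+\mu|\ell|$ with $\lambda\in\R$ and $\mu\ge0$. The constraints reduce to $\alpha_+b_++\alpha_-b_-=0$ and $\alpha_+b_+-\alpha_-b_-\le0$. Given the first, the second fails exactly when $b_+>0>b_-$.
\end{proof}

\begin{cor}[Regular Sliding Motions]
Let $x\ne0$, and let $v=\sum_i\alpha_if_i(x)\in\T_x$ be a convex combination. Suppose that $x-\delta f_i(x)\in\bar\D_i$ for all small $\delta>0$ whenever $\alpha_i>0$. Then $v\in R(x)$.
\end{cor}
\begin{proof}
If $\alpha_i>0$, then applying $\chi_x$ and letting $\delta\to0$ shows that $-f_i(x)\in\bar C_i$ for some cone $C_i\in\C_x$ on which subsystem $i$ is used. For $\psi\in\Psi_x$, upper semicontinuity gives
\[
\kappa_{C_i}(\psi)\le D\psi(-f_i(x);f_i(x))=-\psi(-f_i(x)).
\]
By convexity, $\sum_i\alpha_i\kappa_{C_i}(\psi)\le-\psi(-v)=0$.
\end{proof}

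A \emph{$\delta$-hysteresis trajectory} on $[0,T]$ is a solution of the switched system with finitely many switches, in which subsystem $i$ is turned on only at points of $\bar\D_i$ (also at time $0$) and is used only within distance $\delta$ of $\D_i$. Sample-and-hold trajectories with a small enough period are of this type.

\begin{cor}[Hysteresis]
Every uniform limit of $\delta$-hysteresis trajectories, as $\delta\to0$, is a nonrepulsive solution.
\end{cor}
\begin{proof}
Suppose that $\phi$ excludes the limit. By (S1), $D\phi((t,y);(1,f_i(y)))\le0$ at all points of its domain with $y\in\bar\D_i$. Cut each interval between switches into blocks of length $\sqrt\delta$, the last one possibly shorter. Consider a block of length $l$ in subsystem $i$ that starts at distance $d$ from its nearest point $y\in\bar\D_i$. It ends at $y+lf_i(y)+O(l^2+d)$. By (S2), $\phi$ increases over the block by at most $c(l^2+d)$.

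For the first block of each interval, $d=0$. There are at most $T/\sqrt\delta$ other blocks, and for them $d\le\delta$. The total increase is at most $2cT\sqrt\delta$, which tends to zero. So the limit is not excluded, and Lemma~\ref{lem:test} and Theorem~\ref{thm:sliding} apply.
\end{proof}

We do not claim that every nonrepulsive solution is a hysteresis limit, or a limit for one fixed noise distribution. The set $R(x)$ describes the worst case over all noises allowed by \eqref{eq:impl}.

\section{Application Examples}\label{sec:app}
We now specialize to linear subsystems, where the converse theorem gives a finite algebraic certificate, and then return to Example~\ref{ex:spiral}.

\subsection{Applications in Switched Linear Systems}
\begin{thm}\label{thm:sls}
Let $f_i(x)=A_ix$. Let $\nu$ be locally polyhedral, with switching functions that are linear or quadratic forms, and suppose that $\nu(\lambda x)=\nu(x)$ for all $\lambda\ne0$. The following are equivalent.
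\begin{enumerate}[label=\roman*)]
\item System \eqref{eq:cl} is GAS including nonrepulsive sliding motions.
\item There are finitely many matrices $P_1,\dots,P_m\succ0$ and $\gamma>0$ such that for each $x$, some index $j$ satisfies
\[
x^TP_jx=\min_lx^TP_lx,\qquad x^T\big(A_{\nu(x)}^TP_j+P_jA_{\nu(x)}\big)x\le-\gamma\|x\|^2 .
\]
\item There are $\epsilon,c,\gamma'>0$ such that $\E\|X_k\|^2\le ce^{-\gamma'kh}\,\E\|X_0\|^2$ for every adapted sequence
\[
X_{k+1}=X_k+hA_{\nu(X_k)}X_k+\xi_k
\]
with $0<h\le\epsilon$, $\E[\xi_k|\F_k]=0$ and $\E[\|\xi_k\|^2|\F_k]\le\epsilon h\|X_k\|^2$.
\end{enumerate}
\end{thm}
\begin{proof}
i) $\Rightarrow$ ii). Take $V_0$, $W_0$ and $\theta$ from Lemma~\ref{lem:sc} and its proof. Following \cite{R92}, let
\[
\bar V(x)=\int_{\R}|\lambda|^{-3}\,\theta(V_0(\lambda x))\,d\lambda .
\]
This function is even, positive definite and homogeneous of degree two. Near any $x\ne0$, the integrand depends on $x$ only when $|\lambda|$ lies in a compact subset of $(0,\infty)$. So $\bar V$ is semiconcave away from the origin, and directional derivatives pass under the integral. Since $\lambda f(x)=f(\lambda x)$, there is $\gamma>0$ with
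\[
D\bar V(x;f(x))\le-\int_\R|\lambda|^{-3}\theta'(V_0(\lambda x))W_0(\lambda x)\,d\lambda\le-4\gamma\|x\|^2 .
\]

Fix $\eta>0$ with $6\eta\max_i\|A_i\|\le\gamma$, and fix a unit vector $e$. The function $\Phi=D\bar V(e;\cdot)$ is linear on $\R e$, with $\Phi(e)=2\bar V(e)$. By Euler's identity, $e\in\T_e$. By Lemma~\ref{lem:blow}, $\Phi$ is strict for the data $b_C=f_C(e)$ and $c_C=-3\gamma$. Lemma~\ref{lem:pl}, with $\T=\R e$, gives a strict $\Lambda=\min_j\ell_j$ with $\ell_j(e)=2\bar V(e)$. For $w\perp e$, put
\[
Q_j(e+w)=\bar V(e)-\eta\rho+\ell_j(\chi_e(e+w))+\frac{3\eta}\rho\|w\|^2 .
\]
The components of $\chi_e(e+w)-w$ are quadratic forms in $w$. Hence the right-hand side is a polynomial of degree at most two, and $Q_j$ extends uniquely to a quadratic form on $\R^n$. Let $\phi_e=\min_jQ_j$, and let $\mathcal K_e$ be the set of nonzero multiples of the points $e+w$ with $w\perp e$ and $\|w\|<\rho$.

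By (S2) and quadratic growth, $\bar V(e+w)\le\bar V(e)+\Phi(w)+c_1\|w\|^2$ for all $w\perp e$. So there is $c_2$, independent of $\rho$, such that for $\|w\|\ge\rho$
\[
\phi_e(e+w)-\bar V(e+w)\ge-\eta\rho-\eta\|w\|+\Big(\frac{3\eta}\rho-c_2\Big)\|w\|^2\ge\Big(\frac\eta\rho-c_2\Big)\|w\|^2 .
\]
For small $\rho$, it follows that $\phi_e>\bar V$ at all nonzero points outside $\mathcal K_e$. The points of $e^\perp$ are covered by dividing by $\|w\|^2$ and letting $\|w\|\to\infty$. For $\|w\|<\rho$ we have $Q_j(e+w)=\bar V(e)+O(\rho)>0$. Thus every $Q_j$ is positive definite.

Let $y=e+w$ with $\|w\|<\rho$, and take $C$ as in \eqref{eq:local}. By strictness, some $\ell_j$ attains $\Lambda(\chi_e(y))$ and satisfies $\ell_j(f_C(e))\le-3\gamma$. For this index, $Q_j(y)=\phi_e(y)$. On unit vectors of $e^\perp$, the differential of $Q_j$ at $y$ differs from $\ell_j$ by at most $6\eta+O(\rho)$. In the remaining direction,
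\[
\nabla Q_j(y)\cdot e=2Q_j(y)-\nabla Q_j(y)\cdot w=\ell_j(e)+O(\rho).
\]
Hence $\nabla Q_j(y)\cdot f(y)\le-2\gamma+O(\rho)\le-\gamma\|y\|^2$ for small $\rho$. By scaling, such an index exists at every point of $\mathcal K_e$.

Since $\phi_e(e)<\bar V(e)$, finitely many of the sets $\{\phi_e<\bar V\}$ cover the unit sphere. Let $P_1,\dots,P_m$ be the matrices of all the corresponding forms $Q_j$. If the overall minimum at $x\neq0$ is attained by $\phi_e$, then $\phi_e(x)<\bar V(x)$, and so $x\in\mathcal K_e$. This proves ii).

ii) $\Rightarrow$ iii). Let $V(x)=\min_jx^TP_jx$, and let $j$ be the least index provided by ii) at $X_k$. For a constant $c_3$ that depends only on the matrices,
\[
\E[V(X_{k+1})|\F_k]\le\E[X_{k+1}^TP_jX_{k+1}|\F_k]\le V(X_k)-(\gamma-c_3\epsilon)h\|X_k\|^2 .
\]
Take $\epsilon\le\gamma/(2c_3)$. Since $V(x)$ is comparable to $\|x\|^2$, iteration gives iii).

iii) $\Rightarrow$ i). Let $x$ be a nonzero nonrepulsive solution on $[0,T]$, and let $2\delta=\min_t\|x(t)\|>0$. Let $\epsilon'<\min\{\epsilon,\epsilon\delta^2,\delta\}$. By Theorem~\ref{thm:sliding}, some $\epsilon'$-implementation stays within $\epsilon'$ of $x$ with probability at least $1-\epsilon'$. Modify it in two ways. If $\|X_0-x(0)\|>\epsilon'$, start from $x(0)$ instead and use no noise. Otherwise, turn off the noise as soon as $\|X_k\|<\delta$. Neither change affects the paths that stay within $\epsilon'$ of $x$, and the new sequence satisfies the hypotheses of iii). Letting $\epsilon'\to0$ gives $\|x(T)\|^2\le ce^{-\gamma'T}\|x(0)\|^2$.
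\end{proof}

Two consequences follow under the same hypotheses. Firstly, stability including nonrepulsive sliding motions persists under small perturbations of the matrices $A_i$, because ii) does. Secondly, by Remark~\ref{rem:dense}, condition ii) for fixed $m$ is a first-order statement about real polynomials. For rational data, deciding it for $m=1,2,\dots$ therefore produces a certificate whenever the system is stable. The proof gives no bound on $m$.

\subsection{A Three-Dimensional Example}
Theorem~\ref{thm:sls} applies to system \eqref{eq:spiral}, with the coordinates as switching functions. On the $z$-axis, Filippov's tangency condition forces $\alpha_1=\alpha_3=\vartheta/2$ and $\alpha_2=\alpha_4=(1-\vartheta)/2$. The sliding dynamics are
\[
\dot z=\big(\vartheta\lambda_1+(1-\vartheta)\lambda_2\big)z,\qquad\vartheta\in[0,1].
\]
We claim that these weights satisfy the constraints of Definition~\ref{def:R} exactly when
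\begin{equation}\label{eq:range}
\frac q{p+q}\le\vartheta\le\frac p{p+q}.
\end{equation}
By symmetry and scaling, it suffices to consider $z=1$. The functions $|y_1|$ and $|y_2|$ give $q(1-\vartheta)\le p\vartheta$ and $q\vartheta\le p(1-\vartheta)$, which is \eqref{eq:range}.

Conversely, let $\psi$ be convex and homogeneous on $\R^2$. Let $e_1,e_2$ be the standard basis, and put $S_l=\psi(e_l)+\psi(-e_l)\ge0$. The segment from $pe_1$ to $qe_2$ runs through the first quadrant with displacement $b_1$. Integrating along it gives $\kappa_1(\psi)\le q\psi(e_2)-p\psi(e_1)$. Together with the three rotated inequalities, this yields
\[
2\sum_i\alpha_i\kappa_i(\psi)\le\big(q(1-\vartheta)-p\vartheta\big)S_1+\big(q\vartheta-p(1-\vartheta)\big)S_2 ,
\]
which is nonpositive under \eqref{eq:range}.

It follows that \eqref{eq:spiral} is GAS including nonrepulsive sliding motions if and only if
\begin{equation}\label{eq:crit}
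\max\{p\lambda_1+q\lambda_2,\ q\lambda_1+p\lambda_2\}<0 .
\end{equation}
Indeed, if \eqref{eq:crit} fails, an endpoint of \eqref{eq:range} gives a solution on the axis that does not decay. Suppose that it holds. By \eqref{eq:w}, a solution with $z\ne0$ reaches the axis at the time $t_0$ given by $e^{\mu t_0}=1+\mu\|w(0)\|_1/(p-q)$. Until then,
\[
|z(t)|\le|z(0)|e^{\mu t_0}=|z(0)|+\mu\|y(0)\|_1/(p-q),
\]
and afterwards $z$ decays exponentially. Finally, every solution, including those with $z=0$, satisfies $\frac d{dt}\|y\|\le\|b_1\||z|-(\mu-\max_i\lambda_i)\|y\|$. This gives stability and convergence.

For instance, let $p=2$, $q=1$, $\mu=3$ and $\lambda_1=-3$, so that $\vartheta\in[1/3,2/3]$. If $\lambda_2=1$, the Filippov solution with $\vartheta=0$ diverges, so no continuously differentiable Lyapunov function satisfies \eqref{eq:dec}. Nevertheless \eqref{eq:crit} holds, and Theorem~\ref{thm:sls} provides a finite minimum of quadratic forms and mean-square stability. If $\lambda_2=2$, the symmetric choice $\vartheta=1/2$ predicts decay at rate $1/2$. Arbitrarily weak zero-mean noise can, however, select $\vartheta=1/3$, which produces growth at rate $1/3$. In that case no PMLF exists. Filippov stability fails in both cases, and stability including regular sliding motions holds in both.

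\section{Conclusion}
For locally polyhedral switching laws, the sliding motions that survive vanishing martingale noise are described, in every codimension, by a convexity test on the local velocities and cones. They include the regular sliding motions and the hysteresis limits. Their global asymptotic stability is equivalent to the existence of a pointwise minimum Lyapunov function with locally finitely many smooth pieces. For switched linear systems with a symmetric, scale-invariant law and linear or quadratic switching functions, finitely many quadratic forms suffice. Bounding the number of pieces, treating tangent switching surfaces, and characterizing the hysteresis limits alone remain open.

\end{document}
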